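# The square-root barrier in quantum training of feedforward neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum backpropagation algorithm of Allcock, Hsieh, Kerenidis and Zhang pays a factor equal to the square root of the number of examples processed, and they asked how to remove it. We prove that this factor is a barrier for a large class of memories, and then cross the barrier. Consider a layer of width $n$ held in a polynomial-size memory, of which $\tilde O(n)$ bits are unrestricted. If every other bit is an arbitrary function of a single weight update, then a forward pass after $r=n^{\Theta(1)}$ updates requires $\tilde\Omega(n\sqrt r)$ quantum queries. If every other bit is an arbitrary function of one neuron's incoming weights,a backward pass requires $\tilde\Omega(n^{3/2})$ queries. By encoding groups of columns jointly, we nevertheless train a fully connected network of $N$ neurons on $N$ or more examples in amortized time $\tilde O(N^{3/2-c})$ per example, for a very small absolute constant $c>0$. The algorithm uses quantum random access memory, computes inner products to constant accuracy, and assumes bounded spectral norms and bounded signals. It allows any initialization, step sizes and mini-batch size satisfying these bounds. With polynomially decaying steps, the cost per example falls to $\tilde O(N^{1+\nu})$ for any fixed $\nu>0$, once the run exceeds a polynomial number of iterations.

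## I. Introduction

A feedforward network with $N$ neurons can have on the order of $N^2$ connections, and backpropagation visits all of them for every training example. Yet only one activation and one error signal pass through each neuron. Since a quantum computer can estimate an inner product without reading all of its terms, one may hope to bring the cost of training down towards the number of neurons.

Allcock, Hsieh, Kerenidis and Zhang [1] pursued this goal by allowing a small error $\epsilon$ in each inner product and keeping the history of updates in place of the weight matrices. For $T$ iterations with mini-batches of size $M$, their algorithm takes time $\tilde O((TM)^{3/2}NR/\epsilon)$, where $R$ is a ratio of norms that depends on the run. The cost per example grows as $\sqrt{TM}$, so on long runs the bound exceeds the classical one. They left the removal of this factor as an open problem.

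There are two obstacles. Firstly, a history of $r$ updates turns every pre-activation into a sum of $r$ terms with cancellations, and amplitude estimation needs about $\sqrt r$ steps to resolve such a sum. Secondly, merging the history into an explicit matrix only replaces $r$ by the width of the layer, which leaves a cost of $N^{3/2}$ per example. Preprocessing might help with either obstacle, but it must keep pace with weights that change at every iteration.

In this work we show that separate preprocessing cannot help. The square root survives every polynomial-size encoding of the individual updates, or of the individual neurons. More generally, encoding groups of $g$ columns saves at most a factor of about $\sqrt g$. We then show that almost all of this saving can be realized, and maintained during training. This gives a cost per example polynomially below $N^{3/2}$, however long the run.

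Our algorithm builds on OpenAI's solution of the unitary synthesis problem [2] and its refinement by Berry, Rawat, Simon and Low [3]. Two ideas are theirs: shrinking a unitary by feedback through variable phases, and erasing an input index by means of the Fourier labels of those phases. For a $d\times d$ unitary, the bounds in [3] give an oracle of quasipolynomial size, evaluated on demand in time $\tilde O(d^3)$. We need a table of polynomial size, so we prove a block version of the reduction. We maintain the tables using the logarithmic method [4] and delayed updates by fast matrix multiplication [5].

Square-root lower bounds are known for access to raw entries [6, 7] and for access to column states [8]. They do not cover arbitrary encodings, whose classical counterpart is distributed mean estimation [9]. Our proof uses the polynomial method [10] in the manner of [11, 12], and the advice-guessing argument of [13]. Its new ingredient is a bound on the success probability at *complex* values of a planted correlation. Other quantum algorithms for classical networks concern the wide-network kernel regime [14] or inference [15]. To our knowledge, no earlier one achieves a cost polynomially below $N^{3/2}$ per example under the assumptions used here.

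## II. Results

Our main results are as follows.

**Quantum Training:** [See Theorem 1] *For an absolute constant $c>0$, a fully connected network with spectral norms at most $\kappa$ and bounded signals can be trained, using quantum random access memory and with inner products accurate to $\epsilon$, in time $\tilde O\big((TM+N)N^{3/2-c}\kappa/\epsilon\big)$.*

**Quantum Lower Bound:** [See Theorem 2] *If an $n\times r$ matrix is stored by arbitrarily encoding disjoint groups of $g$ columns in polynomial space, and $r/g$ exceeds a constant, then approximate multiplication by a vector requires $\tilde\Omega(n\sqrt{r/g})$ quantum queries. For $r\le n$ and $g$ a power of two, this is tight up to logarithms and a factor $g^\nu$, for every fixed $\nu>0$.*

### A. Robust feedforward neural networks

Layer $l$ has $n_l$ neurons, a weight matrix $W^l$ and a bias vector $b^l$, and $N=\sum_l n_l$. The forward and backward passes compute

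$$z^l=W^la^{l-1}+b^l,\qquad a^l=f(z^l),\qquad \delta^l=f'(z^l)\circ (W^{l+1})^{\mathsf T}\delta^{l+1}.$$

After a mini-batch, $W^l$ is changed by $-\frac{\eta}{M}\sum_m\delta^{m,l}(a^{m,l-1})^{\mathsf T}$, and $b^l$ by $-\frac\eta M\sum_m\delta^{m,l}$.

In the $(\epsilon,\gamma)$-networks of [1], each entry $y_j$ of a matrix–vector product is replaced by an estimate $s_j$ satisfying

$$|s_j-y_j|\le\epsilon\max\{1,|y_j|\}\quad\text{with probability at least }1-\gamma. \tag{1}$$

The updates use the vectors computed in this way.

We assume a quantum random access memory (qRAM) that is written classically and read in superposition at polylogarithmic cost. Vectors are loaded as quantum states using the binary trees of [16]. All numbers have polylogarithmically many bits. Evaluating $f$ and $f'$ takes time $\tilde O(1)$, and differentiating the cost function takes time $\tilde O(N)$. We take $0<\epsilon\le1\le\kappa$, and $\tilde O$ hides polylogarithmic factors in the dimensions, $T$, $M$, $\kappa$, $1/\epsilon$ and $1/\gamma$.

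Norms are Euclidean or spectral unless indicated. A *contraction* is a matrix of norm at most one. A circuit *encodes* a matrix $A$ if $A$ is its block between states with all ancillas zero. Vectors are treated as one-column matrices.

### B. Quantum training

The algorithm has two ingredients, both proved in the Methods section.

**Proposition 1 (Grouped storage).** *For every $\nu>0$ there is a constant $C\ge3$ with the following property. Let $A$ be a real $n\times r$ contraction, and split its columns into groups of $g$, where $g\le n$ is a power of two. In classical time $\tilde O(nrg^C)$ one can build a table for each group, depending only on that group. With these tables in qRAM, $A/2$ and $A^{\mathsf T}/2$ can be encoded to any inverse-polynomial error in time $\tilde O\big(g^\nu\sqrt{\lceil r/g\rceil}\big)$.*

**Proposition 2 (Readout).** *Given a circuit encoding $y/\alpha$, where $y\in\mathbb R^n$ and $\alpha$ is known, one can find $\tilde y$ with $\|\tilde y-y\|_\infty\le\epsilon'$ with probability at least $1-\gamma$. This takes $\tilde O(n+\alpha\sqrt n/\epsilon')$ uses of the controlled circuit and its inverse, and the same order of additional time.*

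Consider one weight matrix, padded with zeros to size $n\times n$. Write $W_t$ for its value after $t$ iterations, and suppose $\|W_t\|\le\kappa$. Take $\nu=1/4$ in Proposition 1 and let $g$ be the largest power of two not exceeding $n^{1/(4C)}$. Let $\tau$ be the least power of two with $\tau M\ge n$. We begin by building the tables for $W_0/\kappa$.

---

**Subroutine 1 (Update after iteration $t$).**

1. If $\tau$ divides $t$, compute $W_t$ explicitly from $W_{t-\tau}$ and the intervening updates. Build the tables for $W_t/\kappa$, discard the older tables, and stop.
2. Otherwise, let $2^j$ be the largest power of two dividing $t$. Collect the last $r=2^jM$ outer products as $W_t-W_{t-2^j}=UV^{\mathsf T}$, with $U,V\in\mathbb R^{n\times r}$.
3. Put $\mu=1/(1+\|U\|_F)$ and $H=(V^{\mathsf T}V+\mu^2I)^{1/2}$.
4. Build the tables for $UH/(3\kappa)$ and for $VH^{-1}$.

---

**Subroutine 2 (Product $W_tx$ or $W_t^{\mathsf T}x$).**

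1. Using the binary expansion of $t \bmod \tau$, write $W_t$ as the last explicit matrix plus $O(\log n)$ stored differences $(UH)(VH^{-1})^{\mathsf T}$.
2. Take the corresponding linear combination of encodings, or of their transposes, and apply it to the state $x/\|x\|$.
3. Apply Proposition 2 with $\epsilon'=\epsilon\|x\|/\sqrt n$.

---

The training algorithm is ordinary backpropagation, with these two subroutines handling every access to the weights.

**Theorem 1.** *There is an absolute constant $c>0$ for which the following holds. Consider a layered, fully connected network with $N$ neurons. Suppose that throughout the run every weight matrix has norm at most a known $\kappa$, and every vector $a^l$ and $\delta^l$ has root mean square at most one. Then $T$ iterations of $(\epsilon,\gamma)$-training with mini-batch size $M$ can be carried out, and the final weights output, in time*

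$$\tilde O\!\left((TM+N)\,N^{3/2-c}\,\frac{\kappa}{\epsilon}\right).$$

*The initial weights and step sizes are otherwise arbitrary, and each example may depend on all earlier outputs.*

*Proof.* Put $c=1/(16C)$, so that $c\le1/48$.

We first check that Step 4 of Subroutine 1 stores contractions. Clearly $\|VH^{-1}\|\le1$. Since $\|UV^{\mathsf T}\|\le2\kappa$,

$$\|UH\|^2=\|UV^{\mathsf T}VU^{\mathsf T}+\mu^2UU^{\mathsf T}\|\le4\kappa^2+1\le9\kappa^2 .$$

Thus the cost does not depend on how much the individual updates cancel.

Subroutine 2 encodes the product with normalization $\alpha=O(\kappa\|x\|\log n)$. Each use of the encoding takes time $\tilde O(n^{1/2}g^{-1/4})=\tilde O(n^{1/2-c})$, and readout needs $\tilde O(n\kappa/\epsilon)$ uses. The product therefore costs $\tilde O(n^{3/2-c}\kappa/\epsilon)$. As $\|x\|\le\sqrt n$, it satisfies (1). The tables are deterministic functions of the updates, so this guarantee holds conditionally on any past outputs.

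For the updates, we use the fact that $d\times d$ matrices can be multiplied in time $O(d^{2.38})$ [17]. Step 1 costs $\tilde O(\tau Mn^{1.38}+n^2g^C)$ and occurs once in every $\tau M\ge n$ examples.

In Steps 2–4 we have $r<n$. Newton–Schulz iteration computes $H$ and $H^{-1}$ with polylogarithmically many matrix products, because the logarithm of the condition number is polylogarithmic. These steps therefore cost $\tilde O(nr^{1.38}+nrg^C)$. Each example takes part in $O(\log n)$ of them. The amortized update time per example is thus

$$\tilde O(n^{1.38}+ng^C)=\tilde O(n^{1.38})\le\tilde O(n^{3/2-c}).$$

Initialization and the final output cost $\tilde O(n^{2.38})\le\tilde O(n^{5/2-c})$. The padded widths sum to at most $2N$, so summing over layers proves the theorem. ∎

When the steps decay, the tables can be rebuilt less often and the groups can be as large as the layer.

**Corollary 1.** *Fix $\nu,\beta>0$. In the setting of Theorem 1, suppose also that iteration $t$ changes each weight matrix by at most $N^{O(1)}t^{-\beta}$ in norm. Then training takes time*

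$$\tilde O\big(TM\,N^{1+\nu}\kappa/\epsilon+M(N/\epsilon)^{O(1)}\big).$$

*Proof.* Lotti and Romani [18] showed that, for all sufficiently large constants $s$, an $n\times n^s$ matrix can be multiplied by an $n^s\times n$ matrix in time $O(n^{s+1+\nu})$. Choose such an $s\ge C+1$, with $C$ given by Proposition 1 for this $\nu$.

Run the first $(N/\epsilon)^{O(1)}$ iterations classically, until any further $n^s$ iterations move the matrix by at most $\epsilon/(2\sqrt n)$. From then on, compute the matrix explicitly every $n^s$ iterations and rebuild its tables with $g=\Theta(n)$. This costs $\tilde O(n^{1+\nu})$ per example. Answer each product from the latest tables, with accuracy $\epsilon/2$, in time $\tilde O(n^{1+\nu}\kappa/\epsilon)$. The omitted updates change each entry by at most $\epsilon/2$. ∎

### C. Quantum lower bound

Let $A\in\{\pm1\}^{n\times r}$, and partition its columns into groups of size $g$. A *$(g,B)$-memory* for $A$ consists of:

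- $S\ge2$ *local* bits, each a fixed but arbitrary function of one group;
- $B$ *global* bits, each an arbitrary function of $A$.

An algorithm is charged only for its quantum queries to these bits. Its workspace and other computation are unlimited.

**Theorem 2.** *There is an absolute constant $K$ for which the following holds whenever $r/g\ge K(1+B/n)$. Suppose an algorithm makes $Q$ quantum queries to a $(g,B)$-memory. Suppose that, for every unit vector $x$ and every $A$ with $\|A\|\le K(\sqrt n+\sqrt r)$, it estimates $Ax$ in the sense of (1) with $(\epsilon,\gamma)=(1/2,1/3)$. Then*

$$Q=\Omega\!\left(\frac{n}{\log S}\sqrt{\frac{r}{g\,(1+B/n)}}\right).$$

*The bound holds even if $x$ is restricted to the normalized indicator vectors of $O(1+B/n)$ fixed disjoint sets of columns of equal size.*

For $g\le r\le n$ with $g$ a power of two, apply Propositions 1 and 2 to the contraction $A/(2K\sqrt n)$. This gives $B=0$, polynomial $S$ and $Q=\tilde O(g^\nu n\sqrt{r/g})$. The exponents of $n$, $r$ and $g$ in Theorem 2 are therefore optimal.

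**Corollary 2.** *Consider an $n\times n$ layer held in a memory of polynomial size, with $\tilde O(n)$ unrestricted bits, and take $(\epsilon,\gamma)=(1/2,1/3)$.*

*(a) Suppose the layer is a sum of $r=n^{\Theta(1)}$ rank-one updates and every other bit depends on one update. Then a forward pass requires $\tilde\Omega(n\sqrt r)$ queries in the worst case, even when the norm ratio of [1] for that pass is $\tilde O(1)$.*

*(b) Suppose every other bit depends on one column of the weight matrix. Then a forward pass requires $\tilde\Omega(n^{3/2})$ queries in the worst case, even when $\|W\|=O(1)$ and the input has root mean square one. With rows in place of columns, the same holds for a backward pass.*

*Proof.* For (b), take $W=A/\sqrt n$ or its transpose, and the input $\sqrt n\,x$.

For (a), let $x^1,\dots,x^m$ be the vectors in Theorem 2, where $m=\tilde O(1)$, and let $w$ be the size of their supports. Choose orthogonal vectors $v_1,\dots,v_m$ of norm $\sqrt n$. If column $A_s$ lies in the support of $x^\ell$, let update $s$ be $A_sv_\ell^{\mathsf T}/(n\sqrt w)$. Let the remaining updates be zero. Then $Wv_\ell=Ax^\ell$, so Theorem 2 applies.

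The norm ratio of [1] is at most the average over neurons $j$ of $\|X^{[j]}\|_F\|v_\ell\|$, where $X^{[j]}$ has an entry $u_j\|v\|$ for each update $uv^{\mathsf T}$. Here this quantity equals $\sqrt m$. ∎

Part (a) covers the data structure of [1]. Its trees combine different updates only through squared entries, which do not depend on $A$ in these instances. Its biases and norm estimates fit among the unrestricted bits. No better quantum procedure using that memory can remove the factor $\sqrt{TM}$ from a forward pass.

## III. Discussion

We have shown that separately stored updates force a square-root overhead, and that jointly stored columns allow training below $N^{3/2}$ per example. We add some remarks on the reach of these results.

**Running times.** For a constant number of layers of comparable width, the amortized costs are as follows, with logarithms omitted.

| Algorithm | Time per example |
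|---|---|
| Standard classical | $N^2$ |
| Implicit storage [1] | $N\sqrt{TM}\,R/\epsilon$ |
| Theorem 1, for $TM\ge N$ | $N^{3/2-c}\kappa/\epsilon$ |
| Corollary 1, for long runs with decaying steps | $N^{1+\nu}\kappa/\epsilon$ |

The bound of [1] can still be the smallest on short runs with small $R$. As in that work, we guarantee the accuracy of each inner product, and make no claim that the noisy trajectory stays close to the exact one.

**Mini-batch size.** When $M\ge N$, a classical algorithm can process a mini-batch by fast matrix multiplication. The bound $\omega\le9/4$ [19] then gives $N^{5/4+o(1)}$ operations per example, which is less than in Theorem 1. Decaying steps also allow classical batching if the examples are known in advance. Our gain concerns small batches and examples that must be handled as they arrive.

**The remaining gap.** We have not reached $N^{1+o(1)}$ per example for arbitrary step sizes, and our constant $c$ is far too small to be practical. The loss comes from the exponent $C$ in Proposition 1. A large improvement to our subroutines would have consequences elsewhere, since $n$ updates followed by $n$ products approximately multiply two $n\times n$ matrices.

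**Scope of the lower bound.** Theorem 2 concerns the operation of a layer and needs disjoint groups. It does not cover memories that hold arbitrary large encodings of both the rows and the columns.

Finally, the authors of [1] asked whether superposing the training inputs could reduce the cost of a mini-batch. Read the columns of $A$ as per-example gradients. Theorem 2 then says that estimating their mean to the accuracy of its sampling noise takes $\tilde\Omega(n\sqrt M)$ queries, for any polynomial-size preprocessing of the individual examples.

## IV. Methods

### A. Encodings and readout

We use products and linear combinations of encodings in the standard way [20], together with two published facts.

*Uniform amplification* [20, Theorem 30]. Let $\|A\|\le1\le\alpha$ and $0<\xi<1/2$. With $O(\alpha\log(\alpha/\xi))$ uses of an encoding of $A/\alpha$ and its inverse, one can encode $A'/2$, where $\|A'-A\|\le\xi$. The matrix $A'$ is obtained by applying a fixed odd polynomial to the singular values of $A$.

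*Oblivious amplitude amplification* [21]. If $U$ is unitary, nine uses of an encoding of $\sin(\pi/18)\,U$ and its inverse implement $U$ exactly, with the ancillas returned to zero.

**Proof of Proposition 2.** We use iterative refinement, as in the tomography of [22]. Maintain a vector $\tilde y$ in qRAM such that $e=y-\tilde y$ has $\|e\|_\infty\le\eta$. Initially $\tilde y=0$ and $\eta=\alpha$.

We have $\|e\|\le\eta\sqrt n$ and $\|\tilde y\|\le\alpha+\eta\sqrt n$. A linear combination therefore encodes $e/(2\alpha+\eta\sqrt n)$. Uniform amplification turns this into an encoding of $e/(2\eta\sqrt n)$, with negligible error, using $\tilde O(1+\alpha/(\eta\sqrt n))$ calls.

Interfere this state with the uniform superposition in a Hadamard test, and measure. The outcome with sign $\pm$, index $i$ and zero ancillas has probability

$$p_{\pm,i}=\frac1{4n}\Big(1\pm\frac{e_i}{2\eta}\Big)^2\le\frac1n .$$

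By the Chernoff bound, $\tilde O(n)$ samples estimate all these probabilities to within $1/(16n)$. Since $e_i=2\eta n(p_{+,i}-p_{-,i})$, this determines each $e_i$ to within $\eta/4$. Correct $\tilde y$, halve $\eta$, and repeat until $\eta\le\epsilon'$. Summing over the logarithmically many rounds gives the stated cost. ∎

The next lemma is the binary-tree construction of Andersson and Oi [23].

**Lemma 1.** *An $md\times d$ contraction can be encoded exactly in $O(\log(m+1))$ steps. Each step applies a $2d\times2d$ unitary, selected by a control register from a list of $O(m)$ unitaries. The list can be computed in time $\tilde O(md^3)$.*

*Proof.* Append $(I-A^\dagger A)^{1/2}$ and zero blocks to the contraction $A$, obtaining an isometry with $2^j$ square blocks. If $j=1$, extend it to a unitary.

Otherwise take thin QR factorizations $Q_0R_0$ and $Q_1R_1$ of its upper and lower halves. Since $R_0^\dagger R_0+R_1^\dagger R_1=I$, the map $x\mapsto|0\rangle R_0x+|1\rangle R_1x$ extends to a unitary. Apply it, and recurse on $Q_0$ or $Q_1$ according to the new qubit. Finally, flag the appended rows with an ancilla. ∎

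### B. Constructing the tables

**Lemma 2.** *For every $\nu>0$ there is a constant $C$ with the following property. A $d\times d$ unitary $U$, with $d\ge2$ a power of two, can be converted into a table in classical time $d^C\operatorname{polylog}(d/\xi)$. Given the address of the table, possibly in superposition, a circuit independent of $U$ applies $U$ with clean ancillas and error $\xi$ in time $d^\nu\operatorname{polylog}(d/\xi)$.*

*Proof.* We reduce $U$ to nine calls of dimension $2d/q$ and a modest number of calls of dimension $2d/k$, for constants $k\gg q$. A *call* applies a unitary selected by a control register. It costs one run of the smaller circuit, with the appropriate table address. A table for the identity provides controlled calls.

**Constants.** Choose $q=2^p\ge4$ with $9(2/q)^\nu\le1/4$. For a power of two $k_0$, to be fixed later, put

$$k=k_0^p,\qquad h=\lceil16q\ln k\rceil,\qquad \zeta=k^{-4}.$$

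We take $k_0$ large enough that $k_0\ge32h^2$. If $d\le k$, the table simply lists a circuit for $U$. Otherwise write $\mathbb C^d=\mathbb C^k\otimes\mathbb C^{d/k}$, a sum of $k$ blocks.

Let $\mathsf H$ be the normalized Walsh–Hadamard matrix of order $k_0/2$ and $\mathsf X$ the Pauli matrix. Define

$$P=\Big(\frac{I+\mathsf X\otimes\mathsf H}{2}\Big)^{\otimes p}.$$

This is a projector on $\mathbb C^k$ of rank $k/q$. Its diagonal entries are $1/q$, and its other entries have magnitude at most $\sqrt{2/k_0}/q$. We also write $P$ for $P\otimes I$, and put $\bar P=I-P$. By Gershgorin's theorem,

$$\|Px\|^2\ge\frac{\|x\|^2}{2q}\quad\text{whenever $x$ is supported on at most $2h$ blocks.} \tag{2}$$

**Two encoders.** Let $z_1,\dots,z_k$ range independently over the roots of unity of a fixed order, a power of two exceeding $4h+2$. Put $Z=\operatorname{diag}(z)\otimes I$ and $V=ZUZ$. Define the matrix-valued functions

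$$u_t=(V^\dagger\bar P)^tZ^\dagger,\qquad v_t=(V\bar P)^tZ,\qquad \mathcal E=\sum_{t=0}^{h-1}Pu_t,\qquad \mathcal F=\sum_{t=0}^{h-1}Pv_t .$$

For a vector-valued function $\phi$, write $\|\phi\|_2^2=\mathbb E_z\|\phi(z)\|^2$. Distinct monomials of the degrees used below are orthonormal in this norm.

The function $v_t$ is a homogeneous polynomial of degree $2t+1$, and its defining product begins and ends with $Z$. Hence it has the following *support property*: the coefficient of a monomial can have a nonzero block row $j$, or a nonzero block column $j$, only if $z_j$ occurs in that monomial.

Apply (2) to each coefficient of $v_tx$. For $t<h$ this gives

$$\|v_{t+1}x\|_2^2=\|v_tx\|_2^2-\|Pv_tx\|_2^2\le\Big(1-\frac1{2q}\Big)\|v_tx\|_2^2 .$$

Terms of different degrees are orthogonal, so

$$\|v_hx\|_2\le\zeta\|x\|,\qquad \|\mathcal Fx\|_2^2=\|x\|^2-\|v_hx\|_2^2 . \tag{3}$$

The same statements hold for $u_t$ and $\mathcal E$, with $\bar z$ in place of $z$. Thus $\mathcal E$ and $\mathcal F$ are contractions, and nearly isometries, from $\mathbb C^d$ into a register holding $z$ tensored with the range of $P$.

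**The smaller matrix.** Put

$$w=\bar P\sum_{t=0}^{h-1}(u_t+v_tU),\qquad e=v_hU-Vu_h .$$

Summing the identities $Vu_0=v_0U$, $Vu_{t+1}=\bar Pu_t$ and $V\bar Pv_t=v_{t+1}$ gives

$$V(\mathcal E+w)=\mathcal FU+w+e .$$

Fix $z$ and a vector $x$. The vectors $\mathcal Ex$ and $\mathcal FUx$ are orthogonal to $wx$, and $V$ is unitary. Therefore

$$\|\mathcal FUx\|^2+\|wx\|^2\le(1+\zeta)\big(\|\mathcal Ex\|^2+\|wx\|^2\big)+\frac2\zeta\|ex\|^2 .$$

It follows that $U^\dagger\mathcal F^\dagger\mathcal FU\preceq\Gamma$ at every $z$, where

$$\Gamma=\mathcal E^\dagger\mathcal E+D,\qquad D=\zeta I+\zeta(\mathcal E+w)^\dagger(\mathcal E+w)+\frac2\zeta e^\dagger e .$$

We have $\|\mathcal E+w\|\le2h$ at every $z$, and $\|ex\|_2\le2\zeta\|x\|$ by (3). Hence $\mathbb E_zD\preceq16h^2\zeta I$.

Define $G(z)=\mathcal FU\Gamma^{-1}\mathcal E^\dagger$. It acts on the range of $P$, which has dimension $d/q$. It is a contraction, being the product of the contractions $\mathcal FU\Gamma^{-1/2}$ and $\Gamma^{-1/2}\mathcal E^\dagger$. Moreover,

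$$\mathcal FU-G\mathcal E=(\mathcal FU\Gamma^{-1/2})(\Gamma^{-1/2}D^{1/2})D^{1/2},$$

and the first two factors are contractions. Thus $\|(\mathcal FU-G\mathcal E)x\|_2\le4h\sqrt\zeta\,\|x\|$. Together with (3), this yields

$$\big\|U-\mathbb E_z[\mathcal F^\dagger G\mathcal E]\big\|\le\zeta^2+4h\sqrt\zeta\le\frac1{2k}. \tag{4}$$

**Implementing the encoders.** Work in the basis of monomials, which a fixed Fourier transform relates to the basis of values of $z$. Let $\mathcal F_j$ be the restriction of $\mathcal F$ to input block $j$. It is a contraction with $d/k$ columns. Only monomials of degree below $2h$ occur in it, so it has at most $k(k+1)^{2h}$ row blocks. By Lemma 1, $O(h\log k)$ calls of dimension $2d/k$ encode

$$\sum_j|j\rangle x_j\longmapsto\sum_j|j\rangle\,\mathcal F_jx_j .$$

Now, controlled on the monomial, apply $(2h)^{-1/2}\sum_j\langle j|$ to the first register, summing only over those $j$ for which $z_j$ occurs in the monomial. This is a fixed contraction on registers of constant size. By the support property it misses no term, so the result is an encoding of $\mathcal F/\sqrt{2h}$.

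Uniform amplification then encodes $\mathcal F'/2$, where $\|\mathcal F'-\mathcal F\|\le1/(8k)$. In total this takes $O(h^{3/2}\log^2k)$ calls of dimension $2d/k$. Treat $\mathcal E$ in the same way.

**Removing the error.** One call to unitary dilations of the matrices $G(z)$, of dimension $2d/q$, now suffices to encode $U'/4$, where $U'=\mathbb E_z[\mathcal F'^\dagger G\mathcal E']$.

The matrix $\Delta=U-U'$ can be computed classically, and $\|\Delta\|\le1/k$ by (4). Each scaled block $k\Delta_{ij}$ is therefore a contraction. On input block $j$, prepare a uniform superposition over $i$, encode $k\Delta_{ij}$, and project $j$ onto the uniform superposition. This encodes $\Delta$ with one call of dimension $2d/k$.

A linear combination with weights $4/5$ and $1/5$ encodes $(U'+\Delta)/5=U/5$. Since $\sin(\pi/18)<1/5$, we can attenuate this encoding and apply oblivious amplitude amplification. This implements $U$ exactly.

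**Cost.** The running time satisfies

$$t(d)\le9\,t(2d/q)+O(h^{3/2}\log^2k)\,t(2d/k)+\operatorname{polylog}(d/\xi).$$

With $q$ fixed, the second coefficient is polylogarithmic in $k$. Choose $k_0$ so large that its product with $(2/k)^\nu$ is at most $1/4$. Induction gives $t(d)\le d^\nu\operatorname{polylog}(d/\xi)$.

Each unitary in the recursion has a number of children bounded in terms of $\nu$, and the depth is at most $\log_2d$. The table thus involves $d^{O(1)}$ matrices. Children are computed by products, inverses of matrices bounded below by $\zeta I$, positive square roots and Householder QR factorizations. With $b$-bit accuracy, these operations take time polynomial in $d$ and $b$. For QR, backward accuracy suffices.

At each node, take the unitary nearest to the stored matrix as the exact target. The rounding errors of the circuit then obey the same recurrence as its running time, so $b=\operatorname{polylog}(d/\xi)$ gives total error at most $\xi$. ∎

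**Proof of Proposition 1.** After padding with zeros, each group is a contraction $A_j$ with $g$ columns. Lemma 1 reduces it to $O(n/g)$ unitaries of dimension $2g$, used in $O(\log n)$ steps. Store these unitaries by Lemma 2. After enlarging $C$ if necessary, preprocessing takes time $\tilde O(nrg^C)$.

Controlled on the group index $j$, encode $A_j$, and then project $j$ onto the uniform superposition. This encodes $A/\sqrt{\lceil r/g\rceil}$ in time $\tilde O(g^\nu)$. Uniform amplification gives $A/2$, and the inverse circuit gives $A^{\mathsf T}/2$. ∎

### C. Proof of the lower bound

We plant a weak correlation $\rho$ between the groups and a hidden string, and study the probability of recovering that string as a polynomial in $\rho$.

**Constants.** Let $\theta>0$ be the harmonic measure of the slit $[-1/4,1/4]$, seen from the point $16$, in the disc $|z|<32$ with that slit removed. We use the two-constants theorem [24] in the following form. If a polynomial has modulus at most $e^{-a}$ on the slit and at most $e^b$ on the disc, with $a,b\ge0$, then its modulus at $16$ is at most $e^{-\theta a+b}$.

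Put

$$m=\Big\lceil\frac{64(B+1)}{\theta n}\Big\rceil,\qquad k=\Big\lfloor\frac r{gm}\Big\rfloor .$$

Then $m=O(1+B/n)$, and $k\ge10^4$ if $K$ is large enough. Choose $m$ disjoint *classes* of $k$ groups each. Let $x^\ell$ be the normalized indicator vector of the columns in class $\ell$.

**The planted distribution.** Let $\sigma_{ji}$ be the sign of the sum of row $i$ within group $j$, with ties broken by the first entry. For uniformly random $A$, these signs are independent and uniform.

Draw $y=(y^1,\dots,y^m)\in\{\pm1\}^{mn}$ uniformly. For $\rho\in[-1,1]$, draw $A$ with density

$$D_{\rho,y}(A)=\prod_{\ell=1}^m\ \prod_{j\text{ in class }\ell}\ \prod_{i=1}^n\big(1+\rho\,y^\ell_i\sigma_{ji}\big)$$

relative to the uniform distribution. Given $y$, the groups are independent.

Run the algorithm a constant number of times on each $x^\ell$, and take the majority of the output signs in each coordinate. This uses $Q'=O(mQ)$ queries and produces $\hat y\in\{\pm1\}^{mn}$. Say that the procedure *succeeds* if $\langle\hat y,y\rangle\ge mn/2$.

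**Success at $\rho_1=16/\sqrt k$.** A sum of $g$ uniform signs has expected absolute value at least $\sqrt{g/3}$. Planting leaves its second moment equal to $g$. Hence $y_i^\ell(Ax^\ell)_i$ has mean at least $16/\sqrt3>9$ and variance at most one. It is less than one with probability at most $1/64$.

We also need the promise on $\|A\|$. After averaging over $y$, the pieces of $A$ lying in one row and one class are independent and symmetric. The density of each piece has second moment at most $(1+\rho_1^2)^k\le e^{256}$. By Cauchy–Schwarz, each piece is a subgaussian vector with an absolute constant. The remaining entries are uniform. The standard net argument [25] therefore gives $\|A\|\le K(\sqrt n+\sqrt r)$ with probability at least $0.99$, for an absolute $K$.

If the promise holds and $y_i^\ell(Ax^\ell)_i\ge1$, then (1) and the majority vote give $\hat y_i^\ell=y_i^\ell$ with probability at least $0.99$. Each sign is thus wrong with probability less than $0.04$. By Markov's inequality, the procedure succeeds with probability at least $0.84$.

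**Good strings.** View the local bits as $\pm1$-valued. For a set $I$ of local bits, let $f_I(A)$ be their product. Suppose $I$ is nonempty and belongs to a single group $j$, in class $\ell$. Writing $\mathbb E_A$ for the uniform average, we have

$$\mathbb E_A[D_{\rho,y}f_I]=\sum_{d\ge0}\rho^d\,\phi_{I,d}(y),\qquad \phi_{I,d}(y)=\sum_{F\subseteq[n],\,|F|=d}\mathbb E_A\Big[f_I\prod_{i\in F}\sigma_{ji}\Big]\prod_{i\in F}y_i^\ell .$$

For a group outside all classes, only the term $d=0$ occurs. The products $\prod_{i\in F}\sigma_{ji}$ are orthonormal, so Bessel's inequality gives $\mathbb E_y\sum_d\phi_{I,d}(y)^2\le1$.

Call $y$ *good* if $\sum_d\phi_{I,d}(y)^2\le(10S)^{|I|}$ for every such $I$. There are at most $S^s$ sets of size $s$. By Markov's inequality and a union bound, $y$ fails to be good with probability at most $\sum_{s\ge1}10^{-s}=1/9$.

For good $y$ and every complex $\rho$ with $|\rho|\le3/4$, Cauchy–Schwarz gives

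$$\big|\mathbb E_A[D_{\rho,y}f_I]\big|\le2(10S)^{|I|/2}\le(40S)^{|I|/2}. \tag{5}$$

The last bound extends to *every* set $I$ of local bits. Indeed, the expectation factors over the groups, and a group that $I$ does not meet contributes exactly one. This is the only place where locality is used.

**The success polynomial.** Replace the $B$ global bits by a uniformly random guess. Let $p_y(A)$ be the success probability of the resulting procedure, and define

$$\Phi(\rho)=\mathbb E_y\Big[\mathbf 1_{y\text{ good}}\ \mathbb E_A\big[D_{\rho,y}(A)\,p_y(A)\big]\Big].$$

This is a polynomial with $0\le\Phi\le1$ on $[-1,1]$. The guess is correct with probability $2^{-B}$, so

$$\Phi(\rho_1)\ge2^{-B}(0.84-1/9)\ge2^{-B-1}. \tag{6}$$

For uniform $A$, the output is independent of $y$. Hoeffding's inequality then gives $\mathbb E_{y,A}\,p_y(A)\le e^{-mn/8}$. Also $\mathbb E_AD_{\rho,y}^2=(1+\rho^2)^{mnk}$ for real $\rho$. By Cauchy–Schwarz,

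$$\Phi(\rho)\le e^{-mn/32}\qquad\text{for real }|\rho|\le\frac1{4\sqrt k}. \tag{7}$$

By [10], $p_y$ is a multilinear polynomial of degree at most $2Q'$ in the local bits, with values in $[0,1]$ on all $2^S$ assignments. It has at most $(S+1)^{2Q'}$ coefficients, each of magnitude at most one. Applying (5) to every monomial gives

$$|\Phi(\rho)|\le e^\Lambda\quad\text{for complex }|\rho|\le3/4,\qquad \Lambda=Q'\ln(160S^3). \tag{8}$$

**Comparing the bounds.** On the upper half of the disc $|\rho|<3/4$, consider the harmonic function

$$\frac2\pi\arg\frac{3/4+\rho}{3/4-\rho}.$$

It equals zero on the diameter and one on the arc, and it is at most $3|\rho|$ when $|\rho|\le3/8$. The subharmonic function $\ln|\Phi|$ is at most zero on the diameter and, by (8), at most $\Lambda$ on the arc. The maximum principle gives $\ln|\Phi(\rho)|\le3\Lambda|\rho|$ for $|\rho|\le3/8$. The same holds in the lower half by symmetry. Since $32/\sqrt k\le3/8$,

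$$\ln|\Phi(\rho)|\le\frac{96\Lambda}{\sqrt k}\qquad\text{for complex }|\rho|\le\frac{32}{\sqrt k}. \tag{9}$$

Now apply the two-constants theorem to $z\mapsto\Phi(z/\sqrt k)$. By (6), (7) and (9),

$$-(B+1)\ln2\le-\frac{\theta mn}{32}+\frac{96\Lambda}{\sqrt k}.$$

Our choice of $m$ ensures that $B+1\le\theta mn/64$, so $\Lambda=\Omega(mn\sqrt k)$. As $\Lambda=O(mQ\log S)$, we conclude that $Q=\Omega(n\sqrt k/\log S)$. Substituting the value of $k$ proves Theorem 2. ∎

## References

[1] J. Allcock, C.-Y. Hsieh, I. Kerenidis and S. Zhang. Quantum algorithms for feedforward neural networks. arXiv:1812.03089; *ACM Trans. Quantum Comput.* 1 (2020).

[2] OpenAI. Polynomial-time unitary synthesis from a Boolean oracle. Preprint, github.com/openai/math (2026).

[3] D. W. Berry, A. S. Rawat, S. Simon and G. H. Low. Linear-query unitary synthesis with a classically computable Boolean oracle. arXiv:2612.20543.

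[4] J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms* 1 (1980).

[5] P. Sankowski. Dynamic transitive closure via dynamic matrix inverse. FOCS (2004).

[6] A. Nayak and F. Wu. The quantum query complexity of approximating the median and related statistics. STOC (1999).

[7] A. Cornelissen, Y. Hamoudi and S. Jerbi. Near-optimal quantum algorithms for multivariate mean estimation. STOC (2022).

[8] G. Rosenthal. Query and depth upper bounds for quantum unitaries via Grover search. *Quantum* 10, 2144 (2026).

[9] M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. STOC (2016).

[10] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf. Quantum lower bounds by polynomials. *J. ACM* 48 (2001).

[11] A. A. Razborov. Quantum communication complexity of symmetric predicates. *Izv. Math.* 67 (2003).

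[12] H. Klauck, R. Špalek and R. de Wolf. Quantum and classical strong direct product theorems and optimal time-space tradeoffs. *SIAM J. Comput.* 36 (2007).

[13] S. Aaronson. Limitations of quantum advice and one-way communication. *Theory Comput.* 1 (2005).

[14] A. Zlokapa, H. Neven and S. Lloyd. A quantum algorithm for training wide and deep classical neural networks. arXiv:2107.09200.

[15] A. G. Rattew, P.-W. Huang, N. Guo, L. Pira and P. Rebentrost. Accelerating inference for multilayer neural networks with quantum computers. arXiv:2510.07195.

[16] I. Kerenidis and A. Prakash. Quantum recommendation systems. ITCS (2017).

[17] D. Coppersmith and S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.* 9 (1990).

[18] G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoret. Comput. Sci.* 23 (1983).

[19] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math (2026).

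[20] A. Gilyén, Y. Su, G. H. Low and N. Wiebe. Quantum singular value transformation and beyond. arXiv:1806.01838; STOC (2019).

[21] D. W. Berry, A. M. Childs, R. Cleve, R. Kothari and R. D. Somma. Exponential improvement in precision for simulating sparse Hamiltonians. STOC (2014).

[22] Y. Chen, A. Gilyén and R. de Wolf. A quantum speed-up for approximating the top eigenvectors of a matrix. SODA (2025).

[23] E. Andersson and D. K. L. Oi. Binary search trees for generalized measurements. *Phys. Rev. A* 77, 052104 (2008).

[24] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press (1995).

[25] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press (2018).
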